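\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\bA}{\bar{\mathbf A}}
\newcommand{\tA}{\tilde{\mathbf A}}
\newcommand{\CA}{C_{\mathbf A}}
\newcommand{\ei}{\varepsilon_\infty}
\newcommand{\ts}{\theta^\star}
\newcommand{\I}{\mathrm I}
\newcommand{\Q}{\mathrm Q}
\newcommand{\assume}[2]{\par\smallskip\noindent\textbf{#1.} \emph{#2}\par\smallskip}

\title{Dimension-free Step Sizes for Polyak--Ruppert Averaged\\
Linear Stochastic Approximation in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

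\begin{document}
\maketitle

\begin{abstract}
General finite-time bounds for linear stochastic approximation (LSA) ask for a step size that decreases with the dimension $d$. We determine which geometry is responsible. Let the mean recursion contract in an arbitrary norm, and let the error be measured in a smaller seminorm with Rademacher type~2 constant $T$. For i.i.d.\ observations, or a uniformly geometrically ergodic chain with mixing time $\tau$, we bound the $p$-th moment of the error of the Polyak--Ruppert average for all step sizes up to order $1/\{\tau(T^2+p)\}$. The leading term is that of the central limit theorem, with constant one, and the geometry of the contracting norm plays no role. Linear functionals and Euclidean errors therefore obey dimension-free bounds in every normed space. This includes $\ell_1$, where nonlinear stochastic approximation can diverge at step sizes of order $1/d$. When the error is measured in the contracting norm itself, the threshold is sharp for every norm. Above it, for i.i.d.\ noise, we find the exact power of $d$ by which the initial error can grow before it decays.
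\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) computes the solution $\ts\in\R^d$ of a system $\bA\theta=\bar{\mathbf b}$ from noisy versions $\A(Z_k)$, $\mathbf b(Z_k)$ of its coefficients. The observations take values in a Polish space $\mathsf Z$ and follow one of two models:
\begin{enumerate}
\item they are independent with common law $\pi$;
\item they form a Markov chain with invariant law $\pi$.
\end{enumerate}
Given a step size $\alpha>0$, a starting point $\theta_0$ and an even integer $n$, the iterates and their Polyak--Ruppert (PR) average \cite{Rup,PJ} are
\begin{equation}\label{eq:lsa}
\theta_k=\theta_{k-1}-\alpha\{\A(Z_k)\theta_{k-1}-\mathbf b(Z_k)\},\qquad
\bar\theta_n=\frac2n\sum_{k=n/2}^{n-1}\theta_k .
\end{equation}

The Euclidean theory of \eqref{eq:lsa} is well developed. High-probability bounds for independent data are given in \cite{Mou20,Tight}, and mean-square bounds for Markovian data in \cite{SY,Mou21}. The bias caused by dependence, and its removal by extrapolation, are studied in \cite{HCX,LNS}. Our starting point is the work of Durmus, Moulines, Naumov and Samsonov \cite{DMNS}, who bound all moments of $\bar\theta_n-\ts$ in both models. They stress that their step size depends on $d$ only through a factor $1/\log d$. This factor comes from the spectral norm of a product of random matrices, which is controlled through the smoothness of Schatten classes \cite{HNTW}. For temporal difference learning with independent data, it can be avoided by applying the product to a fixed vector \cite{STNM}.

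Many linear problems contract in a norm that is far from Euclidean. Value functions lead to $\ell_\infty$, and occupancy measures to $\ell_1$. Such problems fall under the theory of contractive stochastic approximation, which proceeds by smoothing the norm \cite{Chen20,Chen24,CMZ} or by vector-valued martingale inequalities \cite{Cha,Dia}. The resulting guarantees depend on the geometry of the contracting norm, at a cost of order $\log d$ in $\ell_\infty$ and $d$ in $\ell_1$. The closest work to ours in this direction is \cite{Mou22}, which treats a variance-reduced method with independent data and measures the error in a seminorm. There the leading term depends on the seminorm, but the step size and the remainder terms depend on entropy integrals of the ambient space; see \cite[(8a) and Corollary~1]{Mou22}.

Three geometries could thus restrict the step size: that of the space of matrices, that of the norm in which the recursion contracts, and that of the seminorm in which the error is read. We ask which of them does. The answer is that only the last one does.

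\paragraph{Contributions and organization of the paper.}
Let $T$ be the type~2 constant of the seminorm measuring the error, $a$ the contraction rate, $\CA$ a bound on the matrices and $\tau$ the mixing time. We prove $p$-th moment bounds for LSA and LSA-PR, with universal constants, for
\begin{equation}\label{eq:intro}
\alpha\lesssim \frac{a}{\CA^2\,\tau\,(T^2+p)} .
\end{equation}
Nothing is assumed about the shape of the contracting norm. For linear functionals and Euclidean seminorms $T=1$, so the dimension disappears. When the seminorm is the norm itself, we show that \eqref{eq:intro} is sharp in every normed space. For independent noise we also describe larger step sizes: the mean-square stability threshold is the same in all norms, and the worst transient growth is $d^{1-1/r+o(1)}$, where $(1-\alpha a)^r+(\alpha\CA)^r=1$. In the Euclidean case our bounds improve those of \cite{DMNS}, and remove a logarithm which its authors suspected to be unnecessary.

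Section~\ref{sec:exp} contains the error decomposition and the assumptions. Sections~\ref{sec:iid} and~\ref{sec:markov} treat independent and Markovian noise. Proofs are in the appendices, and Appendix~\ref{app:not} collects the notation. The symbol $\lesssim$ always hides a universal constant.

\section{Error expansions for LSA and LSA-PR}\label{sec:exp}

Put $\tA(z)=\A(z)-\bA$, $\varepsilon(z)=\A(z)\ts-\mathbf b(z)$ and $G=\I-\alpha\bA$. The error $x_t=\theta_t-\ts$ satisfies
\begin{equation}\label{eq:rec}
x_t=(\I-\alpha\A(Z_t))x_{t-1}-\alpha\varepsilon(Z_t).
\end{equation}
Let $\Gamma_{s:t}=(\I-\alpha\A(Z_t))\cdots(\I-\alpha\A(Z_s))$, with $\Gamma_{s:t}=\I$ if $s>t$. We need only the first step of the expansion of \cite{AMP}, namely $x_t=\Gamma_{1:t}x_0+J_t+H_t$, where
\[
J_t=-\alpha\sum_{s=1}^tG^{t-s}\varepsilon(Z_s),\qquad
H_t=-\alpha\sum_{s=1}^t(\Gamma_{s+1:t}-G^{t-s})\varepsilon(Z_s).
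\]
These terms are called $J^{(0)}_t$ and $H^{(0)}_t$ in \cite{DMNS}.

\paragraph{Expansion of the average.}
We compare $\bar\theta_n-\ts$ with the linear statistic
\[
W_n=-\bA^{-1}\,\frac2n\sum_{t=n/2}^{n-1}\varepsilon(Z_{t+1}).
\]
The limit law of $\sqrt{n/2}\,W_n$ is the Gaussian of the Polyak--Ruppert central limit theorem. Summing the identity $\bA J_t=\alpha^{-1}(J_t-J_{t+1})-\varepsilon(Z_{t+1})$ gives
\begin{equation}\label{eq:pr}
\bar\theta_n-\ts-W_n=\frac2n\sum_{t=n/2}^{n-1}\Gamma_{1:t}x_0
+\frac{2}{\alpha n}\bA^{-1}(J_{n/2}-J_n)+\frac2n\sum_{t=n/2}^{n-1}H_t .
\end{equation}

\paragraph{Assumptions.}
From now on $\|\cdot\|$ denotes an arbitrary norm on $\R^d$, and also the induced operator norm.

\assume{A1}{There are $a,\alpha_\infty,\CA>0$ such that $\|\I-\alpha_\infty\bA\|\le1-\alpha_\infty a$, and $\|\A(z)\|\vee\|\tA(z)\|\le\CA$ for all $z$.}
\assume{A2}{$\pi(\A)=\bA$, $\pi(\mathbf b)=\bar{\mathbf b}$, and $\ei=\sup_z\|\varepsilon(z)\|<\infty$.}

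By convexity, $\|G\|\le1-\alpha a$ for $\alpha\le\alpha_\infty$. It follows that $\|\bA^{-1}\|\le1/a$ and $a\le\|\bA\|\le\CA$. If $-\bA$ is Hurwitz, the contraction in A1 holds for the quadratic norm given by the Lyapunov equation, so the setting of \cite{DMNS} is included. The error is measured by a seminorm $\phi$.

\assume{A3}{$\phi\le\|\cdot\|$, and $\phi$ has type~2 with constant $T\ge1$. That is, for all finite families $(y_i)$ in $\R^d$ and independent uniform signs $(\omega_i)$,}
\begin{equation}\label{eq:type}
\E\Big[\phi\Big(\sum_i\omega_iy_i\Big)^2\Big]\le T^2\sum_i\phi(y_i)^2 .
\end{equation}
One may take $T=1$ if $\phi^2$ is a quadratic form, in particular if $\phi=|f|$ for a linear functional $f$. The best $T^2$ is of order $\log(2d)$ for $\ell_\infty^d$ and for the spectral norm of $d\times d$ matrices \cite{TJ}. It equals $d$ for $\ell_1^d$.

For $p\ge2$, and with $\tau=1$ in the independent case, we set
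\begin{equation}\label{eq:param}
S=T^2+p,\qquad \eta=\CA\sqrt{\frac{\alpha S\tau}{a}},\qquad \nu=\frac{a^2n}{\CA^2S\tau}.
\end{equation}
Here $\eta^2$ is a normalized step size and $\nu$ a normalized sample size. The letter $c$ denotes a small universal constant, fixed in Appendix~\ref{app:markov}. We call $\alpha$ \emph{admissible} if $\alpha\le\alpha_\infty$ and $\eta^2\le c$.

\section{Moment Bounds in the Independent Noise Setting}\label{sec:iid}

\assume{IND}{The $Z_k$ are independent with law $\pi$.}

\begin{theorem}\label{th:iid}
Assume A1--A3 and IND. Let $p\ge2$, and let $n$ be even with $\nu\ge1$. If $\alpha=c/(\CA\sqrt{Sn})\le\alpha_\infty$, then
\[
\E^{1/p}\big[\phi(\bar\theta_n-\ts-W_n)^p\big]\lesssim
\frac{\ei}{a}\Big(\frac{\CA}{a}\Big)^{1/2}\Big(\frac Sn\Big)^{3/4}
+e^{-c\sqrt\nu/4}\,\|\theta_0-\ts\| .
\]
\end{theorem}

Theorem~\ref{th:gen} below covers every admissible step size. By Lemma~\ref{lem:es}, the leading term satisfies $\E^{1/p}[\phi(W_n)^p]\lesssim(\ei/a)\sqrt{S/n}$, and the first remainder is smaller than this bound by the factor $\nu^{-1/4}$. In the Euclidean case that remainder is of order $(p/n)^{3/4}$. The corresponding term in \cite[Theorem~1]{DMNS} is $p/n^{3/4}+p^2/n$, up to powers of $\log d$.

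\begin{remark}[Examples]
Let $\A(z)=\I-\gamma\hat P(z)$ with $0<\gamma<1$, where $\hat P$ is an unbiased, possibly importance-weighted, estimate of a stochastic matrix, with absolute row sums at most $R$. Then A1 holds in $\ell_\infty$ with $\alpha_\infty=1$, $a=1-\gamma$ and $\CA=1+R$. Taking for $\phi$ the $L^2$ norm under any distribution on the states gives a step size and an error bound free of the number of states. The transposed problem satisfies A1 in $\ell_1$. There we may take $\phi=\|\cdot\|_2$, or $\phi(x)=|f^\top x|$ with $\|f\|_\infty\le1$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$, even the rate $\sqrt{d/n}$ in $\ell_1$ is reached with a dimension-free step size.
\end{remark}

\begin{remark}[Linearity is needed]
Let $Z_k$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, let $C>a$ and $\alpha a\le 1$, and consider
\[
\theta_k=(1-\alpha a)\theta_{k-1}+\alpha C\|\theta_{k-1}\|_1Z_k,\qquad\theta_0\ne0 .
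\]
The mean field is $-a\theta$, and the noise is centered and $C$-Lipschitz in $\ell_1$. The coordinate selected by $Z_k$ carries on average a fraction $1/d$ of $\|\theta_{k-1}\|_1$. The triangle inequality in that coordinate gives
\[
\E\|\theta_k\|_1\ge(1-\alpha a+\alpha C-2/d)\,\E\|\theta_{k-1}\|_1 .
\]
Hence $\max_i\E|\theta_k(i)|$ grows exponentially once $\alpha>2/\{(C-a)d\}$. No argument that applies to general Lipschitz noise can therefore give dimension-free step sizes, even for one coordinate.
\end{remark}

\paragraph{Transient growth in the contracting norm.}
With a dimension-free step size, every linear functional of the error is under control. The norm of the error need not be, and we now quantify this. For $\rho,\sigma\in(0,1)$, consider all norms on $\R^d$ and all instances satisfying A2 and IND with
\begin{equation}\label{eq:class}
\|\I-\alpha\bA\|\le\rho,\qquad \alpha\sup_z\|\tA(z)\|\le\sigma,\qquad\varepsilon=0,\qquad\|\theta_0-\ts\|\le1 .
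\end{equation}
Let $\mathcal M_d$ be the supremum of $\E^{1/2}[\|\theta_n-\ts\|^2]$ over this class and over $n$. Define $\bar{\mathcal M}_d$ in the same way with $\bar\theta_n$.

\begin{theorem}\label{th:over}
Under \eqref{eq:class}, for all $u\in[1,2]$ and all $n$,
\begin{equation}\label{eq:interp}
\E^{1/2}[\|\theta_n-\ts\|^2]\le2\,d^{1-1/u}(\rho^u+\sigma^u)^{n/u}.
\end{equation}
Let $r>0$ solve $\rho^r+\sigma^r=1$. If $r\le1$, then $\mathcal M_d=1$. If $r>2$, then $\bar{\mathcal M}_d=\mathcal M_d=\infty$ for every $d$. If $1<r\le2$, there is $c_{\rho,\sigma}>0$ such that, for all large $d$,
\[
c_{\rho,\sigma}\,\frac{d^{1-1/r}}{\log^2d}\le\bar{\mathcal M}_d\le\mathcal M_d\le2\,d^{1-1/r}.
\]
The lower bound is attained in $\ell_1^d$.
\end{theorem}

Thus the condition $\rho^2+\sigma^2<1$, which is the exact one on the real line, ensures mean-square stability in every norm. The geometry only affects the overshoot. For $\rho=1-\alpha a$ and $\sigma=\alpha\CA$ with $\CA>a$, the exponent $1-1/r$ is equivalent to $\log(\CA/a)/\log(1/\alpha)$ as $\alpha\to0$. It decreases very slowly with the step size.

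\paragraph{Outline of the proof of Theorem~\ref{th:iid}.}
For linear functionals the mechanism is short. Let $m_t$ be the supremum of $\E^{1/p}[|f(\Gamma_{1:t}x)|^p]$ over the unit ball of the dual norm. The difference $f(\Gamma_{1:t}x-G^tx)$ is a sum of martingale increments $-\alpha f(G^{t-k}\tA(Z_k)\Gamma_{1:k-1}x)$. Each applies a bounded functional to a vector which is \emph{independent} of it. Hence
\[
m_t\le(1-\alpha a)^t\|x\|+\alpha\CA\Big\{p\sum_{k=1}^t(1-\alpha a)^{2(t-k)}m_{k-1}^2\Big\}^{1/2},
\]
and the norm of $\Gamma_{1:t}x$ never appears. A supremum over directions is used in a related way, for the Euclidean norm, in \cite[Appendix~C]{DMNS}. For general $\phi$ we replace functionals by random seminorms of type~2. We also replace the martingale inequality by an Efron--Stein inequality, which rests on the solution of Enflo's problem in \cite{IHV}. The argument is carried out once, in the Markovian setting.

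\section{Moment and High-probability Bounds in the Markovian Noise Setting}\label{sec:markov}

Total variation is normalized to take values in $[0,1]$.

\assume{UGE}{$(Z_k)_{k\ge0}$ is a Markov chain with kernel $\Q$ and invariant law $\pi$. For some integer $\tau\ge1$, $\sup_{z,z'}\|\Q^\tau(z,\cdot)-\Q^\tau(z',\cdot)\|_{\rm TV}\le1/4$.}

This is the mixing assumption of \cite{DMNS}, and IND is a special case with $\tau=1$. The upper bounds of this section hold for every initial distribution. We begin with stability.

\begin{proposition}\label{pr:stab}
Assume A1--A3 and UGE. For $p\ge2$, admissible $\alpha$, $x\in\R^d$ and $t\ge0$,
\[
\E^{1/p}[\phi(\Gamma_{1:t}x)^p]\le2e^{-\alpha at/2}\|x\| .
\]
\end{proposition}

Apply this in the space of matrices with the spectral norm, with $\A(z)$ acting by left multiplication and $x=\I$. It then bounds $\|\Gamma_{1:t}\|$ itself, with $S$ of order $p+\log d$. The logarithm in \cite{DMNS} is therefore the squared type~2 constant of the spectral norm, and it is not needed for the iterates.

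\begin{theorem}\label{th:markov}
Assume A1--A3 and UGE. Let $p\ge2$, and let $n$ be even with $\nu\ge1$. If $\alpha=c\,\nu^{1/3}/(an)\le\alpha_\infty$, then
\[
\E^{1/p}\big[\phi(\bar\theta_n-\ts-W_n)^p\big]\lesssim
\frac{\ei}{a}\Big(\frac{\CA}{a}\Big)^{1/3}\Big(\frac{S\tau}n\Big)^{2/3}
+e^{-c\nu^{1/3}/4}\,\|\theta_0-\ts\| .
\]
\end{theorem}

For $T=1$ the first remainder is of order $(p\tau/n)^{2/3}$. In \cite[Theorem~3]{DMNS} it is $p(\tau/n)^{2/3}\log n+p^2\tau/n$, again up to powers of $\log d$.

\paragraph{Bounds on the non-averaged iterates.}
The two fluctuation terms have different orders in $\alpha$.

\begin{proposition}\label{pr:last}
Under the assumptions of Proposition~\ref{pr:stab}, for all $t\ge0$,
\[
\E^{1/p}[\phi(J_t)^p]\lesssim\ei\sqrt{\frac{\alpha S\tau}a},\qquad
\E^{1/p}[\phi(H_t)^p]\lesssim\ei\frac{\CA\alpha S\tau}a,\qquad
\|\E H_t\|\lesssim\ei\frac{\CA\alpha\tau}a .
\]
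\end{proposition}

The bound on $H_t$ given by \cite[Proposition~10]{DMNS} is of order $\alpha\tau p^2\sqrt{\log(1/\alpha a)}$. Its authors attribute the logarithm to their use of Berbee's lemma. Proposition~\ref{pr:last} confirms that it can be removed, and lowers $p^2$ to $p$.

\paragraph{Outline of the proof of Theorem~\ref{th:markov}.}
The argument of Section~\ref{sec:iid} breaks down here, because the seminorm applied to $x_t$ is correlated with $x_t$. A seminorm chosen with full knowledge of $x_t$ would detect $\|x_t\|$, which by Theorem~\ref{th:over} can be as large as a power of $d$. We therefore allow the seminorm to depend on the current state $Z_t$, and show that this costs only a constant factor (Lemma~\ref{lem:dec}). We then write the chain as a function of independent blocks and estimate the effect of resampling one of them (Lemma~\ref{lem:inf}). This leads to the following bound.

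\begin{theorem}\label{th:gen}
Assume A1--A3 and UGE. For $p\ge2$, admissible $\alpha$ and even $n\ge\tau$, we have $\E^{1/p}[\phi(\bar\theta_n-\ts-W_n)^p]\lesssim R_{n,p,\alpha}$, where
\[
R_{n,p,\alpha}=\frac{\ei}{a}\bigg\{\sqrt{\frac{S\tau}n}\Big(\eta+\frac1{\sqrt{\alpha an}}\Big)+\alpha\tau\CA\bigg\}
+e^{-\alpha an/4}\|\theta_0-\ts\| .
\]
Under IND the bias term $\alpha\tau\CA$ can be omitted.
\end{theorem}

Markov's inequality turns this into a deviation bound.

\begin{corollary}
Let $\delta\in(0,1)$ and $p=2\vee\log(1/\delta)$. Under the assumptions of Theorem~\ref{th:gen}, with probability at least $1-\delta$,
\[
\big|\phi(\bar\theta_n-\ts)-\phi(W_n)\big|\lesssim R_{n,p,\alpha}.
\]
\end{corollary}

\paragraph{Sharpness of the step size.}
When $\varepsilon=0$, Theorem~\ref{th:gen} says that the error is at most a universal multiple of the initial error. With $\phi=\|\cdot\|$, this fails in every normed space as soon as $\eta$ is large.

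\begin{theorem}\label{th:low}
Let $\|\cdot\|$ be any norm on $\R^d$, $d\ge2$, and let $T$ be its best type~2 constant. Let $p\ge2$, $\tau\ge1$ and $\eta>0$. There are an instance satisfying A1, A2 and UGE with $\varepsilon=0$, a step size $\alpha\le\alpha_\infty$ related to $\eta$ by \eqref{eq:param}, a point $\theta_0\neq\ts$ and an even $n\ge\tau$ such that
\[
\E^{1/p}[\|\bar\theta_n-\ts\|^p]\gtrsim\eta\,\|\theta_0-\ts\| .
\]
For $\tau=1$ the instance satisfies IND.
\end{theorem}

This result concerns the range of step sizes. We do not claim that the remainder terms in Theorems~\ref{th:iid} and~\ref{th:markov} are optimal in all parameters.

\appendix

\section{Notations and Constants}\label{app:not}

We write $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$, and $\E_z$ for the expectation given $Z_0=z$. Besides \eqref{eq:param}, we use
\[
\lambda=\alpha a/2,\qquad w(t)=\frac{e^{-\lambda t}}{1+\lambda t},\qquad m=\lceil p\rceil\tau,\qquad\beta=2\alpha\tau\CA .
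\]
We require $c\le1/16$. For admissible $\alpha$, the inequalities $a\le\CA$ and $\lceil p\rceil\le S$ give
\begin{equation}\label{eq:small}
2\lambda m\le\alpha\CA m\le\eta^2\le1/16,\qquad \beta\le\min(\eta,1/8).
\end{equation}
Expanding the products, we get for $0\le t-s\le m$
\begin{equation}\label{eq:path}
\|\Gamma_{s+1:t}-\I\|\vee\|G^{t-s}-\I\|\le2\alpha\CA(t-s)\le1/8 .
\end{equation}
We have $\|G^t\|\le e^{-2\lambda t}\le w(t)$. For $0\le s\le t$,
\begin{align}
w(t-s)&\le(1+\lambda s)e^{\lambda s}w(t)\le e^{2\lambda s}w(t),\label{eq:w1}\\
w(s)w(t-s)&\le w(t)\Big\{\frac1{1+\lambda s}+\frac1{1+\lambda(t-s)}\Big\}.\label{eq:w2}
\end{align}
In particular $w(t-s)\le\frac54w(t)$ if $s\le m$. Finally,
\begin{equation}\label{eq:w3}
\sum_{k\ge0}(1+\lambda k\tau)^{-2}\le\frac2{\lambda\tau},\qquad
\alpha\tau\sqrt{\frac S{\lambda\tau}}=\frac{\sqrt2\,\eta}{\CA}.
\end{equation}

\section{Independent case bounds}

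\subsection{Proof of Theorem~\ref{th:iid}}
The given step size has $\eta^2=c\nu^{-1/2}$ and $\alpha an=c\nu^{1/2}$. It is admissible, and the claim follows from Theorem~\ref{th:gen} without the bias term. \qed

\subsection{Proof of Theorem~\ref{th:over}}
\emph{Upper bound.} Expand $\Gamma_{1:n}x_0=\sum_{K\subset\{1,\dots,n\}}y_K$, where $y_K$ has the factor $-\alpha\tA(Z_k)$ at the positions $k\in K$ and the factor $G$ elsewhere. Then $\|y_K\|\le v_K:=\sigma^{|K|}\rho^{n-|K|}$. By John's theorem there is a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. The $y_K$ are orthogonal in $L^2$ for this norm. Indeed, if $k$ belongs to exactly one of $K$ and $K'$, then $\langle y_K,y_{K'}\rangle$ is linear in the centered matrix $\tA(Z_k)$.

Put $\Sigma=\sum_Kv_K^u=(\rho^u+\sigma^u)^n$. For every $h>0$,
\[
\E^{1/2}[\|x_n\|^2]\le\sum_{v_K>h}v_K+\Big(d\sum_{v_K\le h}v_K^2\Big)^{1/2}
\le h^{1-u}\Sigma+(dh^{2-u}\Sigma)^{1/2}.
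\]
The choice $h^u=\Sigma/d$ gives \eqref{eq:interp}, and $u=r$ gives $\mathcal M_d\le2d^{1-1/r}$ for $1<r\le2$. Minkowski's inequality gives $\bar{\mathcal M}_d\le\mathcal M_d$. If $r\le1$, every factor has norm at most $\rho+\sigma\le1$, so $\mathcal M_d=1$.

\emph{Lower bounds.} Our examples have $G=\rho\I$ and $\mathbf b=0$. Then $\E[\bar\theta_{2n}\mid\mathcal F_n]=n^{-1}\sum_{k<n}\rho^kx_n$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E^{1/2}[\|\bar\theta_{2n}\|^2]\ge n^{-1}\E^{1/2}[\|x_n\|^2].
\end{equation}
If $r>2$, take $\alpha\tA=\pm\sigma\I$ with equal probabilities and $\|x_0\|=1$. Then $\E\|x_n\|^2=(\rho^2+\sigma^2)^n$ grows exponentially.

Let $1<r\le2$. Fix $n$, and let $\ell=\lfloor(n+1)\sigma^r\rfloor$, which is a mode of the binomial law with parameters $n$ and $\sigma^r$. Put $N_n=\binom n\ell$ and $v=\sigma^\ell\rho^{n-\ell}$, so that $N_nv^r\ge1/(n+1)$. Consider $\ell_1$ over the index set $\{0,\dots,n\}\times\mathbb Z_{2N_n}$, which has dimension $d_n=2(n+1)N_n$. Let $Z_k=(\omega_k,g_k)$ be uniform on $\{\pm1\}\times\mathbb Z_{2N_n}$, and define
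\[
-\alpha\tA(\omega,g)\,e_{j,i}=\sigma\omega\,e_{j+1,i+g},\qquad e_{n+1,i}:=0,\qquad x_0=e_{0,0}.
\]
This instance satisfies \eqref{eq:class}. The part of $x_n$ with first index $\ell$ is $v\sum_{|K|=\ell}\pm e_{\ell,g_K}$, where $g_K=\sum_{k\in K}g_k$. For $K\ne K'$ we have $\PP(g_K=g_{K'})=1/(2N_n)$. So each $K$ has its coordinate to itself with probability at least $1/2$, and
\[
\E\|x_n\|_1\ge\frac{N_nv}2\ge\frac{N_n^{1-1/r}}{2(n+1)^{1/r}}\ge\frac{d_n^{1-1/r}}{4(n+1)} .
\]
When $n$ increases by one, $\ell$ increases by $0$ or $1$. Hence the limit points of $d_{n+1}/d_n$ lie in $\{\rho^{-r},\sigma^{-r}\}\subset(1,\infty)$. This ratio is therefore bounded, and $n=O(\log d_n)$. Given a large $d$, take the largest $n$ with $d_n\le d$, extend $\tA$ by zero to $\ell_1^d$, and apply \eqref{eq:jensen}. \qed

\section{Markov case bounds}\label{app:markov}

Except in Section~\ref{app:low}, we assume A1--A3, UGE, $\alpha\le\alpha_\infty$ and $\eta^2\le1/16$. We condition on $Z_0=z$. All estimates are uniform in $z$, so they extend to any initial law. The lemmas concern the recursion \eqref{eq:rec} with any bounded $\varepsilon$ such that $\pi(\varepsilon)=0$. In particular they apply with $\varepsilon=0$, and with $\A$ replaced by $\bA$.

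\subsection{Random seminorms}
Let $\mathcal C$ be the set of all seminorms on $\R^d$ satisfying \eqref{eq:type} with our constant $T$. It is a closed cone of continuous functions on the unit sphere, and it is stable under $\psi\mapsto\psi(B\,\cdot)$ for every matrix $B$. A \emph{probe} is a probability measure $\mu$ on $\mathcal C$ such that $\int\psi(x)^p\mu(d\psi)\le\|x\|^p$ for all $x$. For a bounded random vector $V$, set
\[
[V]=\sup_\mu\Big(\E\int\psi(V)^p\mu(d\psi)\Big)^{1/p},\qquad
[V]_t=\sup_{(\mu_y)}\Big(\E\int\psi(V)^p\mu_{Z_t}(d\psi)\Big)^{1/p}.
\]
The first supremum is over probes, and the second over measurable families $(\mu_y)_{y\in\mathsf Z}$ of probes. Both are seminorms in $V$. The Dirac masses at $\phi$, and at $|f|$ for $f$ in the dual unit ball, are probes. Therefore
\begin{equation}\label{eq:comp}
\|\E V\|\vee\E^{1/p}[\phi(V)^p]\le[V]\le[V]_t\le\E^{1/p}[\|V\|^p].
\end{equation}
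Also $[BV]\le\|B\|[V]$ for deterministic $B$. We use the definition of $[V]_t$ in the following form.

\assume{(P)}{Let $V$ be $\mathcal F_t$-measurable. Let $\psi\in\mathcal C$ be random, with a conditional law given $\mathcal F_t$ that depends only on $Z_t$. If $\E[\psi(x)^p\mid Z_t=y]\le k^p\|x\|^p$ for all $x$ and $y$, then $\E^{1/p}[\psi(V)^p]\le k[V]_t$.}

For a matrix $K$ depending on the path of the chain, let $\langle K\rangle$ be the supremum of $[Kx]$ over $\|x\|\le1$ and over the initial state.

\begin{lemma}\label{lem:dec}
For $t<m$ we have $[x_t]_t\le2\|x_0\|+2\alpha m\ei$. For $t\ge m$,
\[
[x_t]_t\le[x_{t-m}]+\tfrac12[x_{t-m}]_{t-m}+2\alpha m\ei .
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:path} and \eqref{eq:comp}. For the second, put $V=x_{t-m}$ and $B=\Gamma_{t-m+1:t}-\I$. Then $x_t=V+BV+\zeta$ with $\|B\|\le1/8$ and $\|\zeta\|\le2\alpha m\ei$. Fix a family $(\mu_y)$ and, given the chain, draw $\psi$ from $\mu_{Z_t}$. The seminorm $\psi(B\,\cdot)$ satisfies (P) at time $t-m$ with $k=1/8$. Hence $[BV]_t\le\frac18[V]_{t-m}$.

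Next, $\Q^m(y,\cdot)\le\pi+R(y,\cdot)$, where the kernel $R(y,\cdot)=(\Q^m(y,\cdot)-\pi)_+$ has mass at most $4^{-p}$. The mixture $\int\pi(dy')\mu_{y'}$ is a probe. So is $4^p\int R(y,dy')\mu_{y'}$, once the missing mass is placed at the zero seminorm. Conditioning on $\mathcal F_{t-m}$ gives
\[
\E[\psi(V)^p]\le[V]^p+4^{-p}[V]_{t-m}^p .
\]
Thus $[V]_t\le[V]+\frac14[V]_{t-m}$. It remains to add the three contributions.
\end{proof}

\subsection{Means and influences}

\begin{lemma}\label{lem:mean}
Suppose $\langle\Gamma_{1:s}\rangle\le2w(s)$ for all $s<t$. Then $\|\E\Gamma_{1:t}-G^t\|\lesssim\eta^2w(t)$. If $x_0=0$, then $\|\E x_t\|\lesssim\alpha\tau\CA\ei/a$.
\end{lemma}
\begin{proof}
For $s<t$, let $P_s(y)=\E_y\Gamma_{1:s}$ and $o_s=\sup_{y,y'}\|P_s(y)-P_s(y')\|$. By \eqref{eq:comp}, $\|P_s(y)\|\le2w(s)$. If $s<\tau$, then $o_s\le2\beta$ by \eqref{eq:path}. If $s\ge\tau$, the Markov property gives
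\[
P_s(y)=\Q^\tau P_{s-\tau}(y)+\E_y[P_{s-\tau}(Z_\tau)(\Gamma_{1:\tau}-\I)],
\]
so that $o_s\le\frac14o_{s-\tau}+4\beta w(s-\tau)$. By induction, $o_s\le8\beta w(s)$.

Let $h$ be a vector- or matrix-valued function with $\pi(h)=0$ and $\|h\|\le1$. Then $\|\E h(Z_s)\|\le2\cdot4^{-\lfloor s/\tau\rfloor}$. Comparing $P_{t-s}(Z_s)$ with $P_{t-s}(z)$, we get for $1\le s\le t$
\begin{equation}\label{eq:cov}
\|\E[\Gamma_{s+1:t}h(Z_s)]\|=\|\E[P_{t-s}(Z_s)h(Z_s)]\|
\le\big(8\beta+4^{1-\lfloor s/\tau\rfloor}\big)w(t-s).
\end{equation}
Apply this to $\Gamma_{1:t}-G^t=-\alpha\sum_{s=1}^t\Gamma_{s+1:t}\tA(Z_s)G^{s-1}$. By \eqref{eq:w1}, $w(t-s)\|G^{s-1}\|\lesssim(1+\lambda s)e^{-\lambda s}w(t)$. Hence
\[
\|\E\Gamma_{1:t}-G^t\|\lesssim\alpha\CA(\beta/\lambda+\tau)w(t).
\]
If $x_0=0$, then $x_t=-\alpha\sum_s\Gamma_{s+1:t}\varepsilon(Z_s)$, and \eqref{eq:cov} gives $\|\E x_t\|\lesssim\alpha\ei(\beta/\lambda+\tau)$. Both claims follow from $\beta/\lambda+\tau\le5\tau\CA/a$.
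\end{proof}

Using Lemma~\ref{lem:coup}, we realize the chain as
\[
(Z_{(j-1)\tau+1},\dots,Z_{j\tau})=\Psi(Z_{(j-1)\tau},\xi_j),\qquad j\ge1,
\]
with $(\xi_j)$ i.i.d. Let $\mathcal G_j=\sigma(\xi_1,\dots,\xi_j)$. For a bounded function $F$ of finitely many $\xi_i$, let $F^{(j)}$ be its value when $\xi_j$ is replaced by an independent copy $\xi_j'$. Define
\[
\mathcal N_j(D)=\sup_\mu\Big(\int\E\Big[\E[\psi(D)^2\mid\mathcal G_j]^{p/2}\Big]\mu(d\psi)\Big)^{1/p},\qquad
I_j(F)=\mathcal N_j(F-F^{(j)}).
\]
Both are seminorms. Take the $L^p(\mu)$ norm in Lemma~\ref{lem:es} and use Minkowski's inequality in $L^{p/2}(\mu)$. This gives
\begin{equation}\label{eq:es}
[F-\E F]\le\Big(6S\sum_jI_j(F)^2\Big)^{1/2}.
\end{equation}
Note that $I_j(x_t)=I_j(H_t)=0$ if $(j-1)\tau\ge t$.

\begin{lemma}\label{lem:inf}
Suppose $\langle\Gamma_{1:s}\rangle\le2w(s)$ for all $s<t$, and let $u=(j-1)\tau<t$. Then
\begin{equation}\label{eq:infx}
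I_j(x_t)\lesssim\alpha\tau\,w(t-u)\{\CA[x_u]_u+\ei\}.
\end{equation}
If moreover $x_0=0$ and $\langle\Gamma_{1:s}-G^s\rangle\lesssim\eta w(s)$ for all $s<t$, then
\begin{equation}\label{eq:infH}
I_j(H_t)\lesssim\alpha\tau\,w(t-u)\{\CA[x_u]_u+\eta\ei\}.
\end{equation}
\end{lemma}
\begin{proof}
Primes denote quantities computed with $\xi_j'$ in place of $\xi_j$. Let $t_i=\min(i\tau,t)$. Sums over $i$ run from $j$ to $\lceil t/\tau\rceil$.

\emph{Step 1: decomposition.} We have $x_{t_i}=M_ix_{t_{i-1}}+\zeta_i$, where
\[
M_i=\Gamma_{t_{i-1}+1:t_i},\qquad\zeta_i=-\alpha\sum_{s=t_{i-1}+1}^{t_i}\Gamma_{s+1:t_i}\varepsilon(Z_s).
\]
Define $\zeta_i^0$ in the same way with $G^{t_i-s}$ in place of $\Gamma_{s+1:t_i}$, and put $\kappa=2\alpha\tau\ei$. By \eqref{eq:path},
\[
\|M_i-\I\|\le\beta,\qquad\|\zeta_i\|\vee\|\zeta_i^0\|\le\kappa,\qquad\|\zeta_i-\zeta_i^0\|\le\beta\kappa .
\]
Unrolling $x'$ back to $x'_u=x_u$ gives $(M_i-M_i')x'_{t_{i-1}}=B_ix_u+y_i$, where $B_i=(M_i-M_i')M'_{i-1}\cdots M_j'$ and
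\[
\|B_i\|\le2\beta(1+\beta)^{i-j},\qquad\|y_i\|\le2\beta\kappa(i-j)(1+\beta)^{i-j}.
\]
Subtracting the recursions for $x$ and $x'$, we obtain
\begin{equation}\label{eq:dx}
x_t-x_t'=\sum_i\Gamma_{t_i+1:t}\{B_ix_u+y_i+\zeta_i-\zeta_i'\}.
\end{equation}
Likewise $J_t-J_t'=\sum_iG^{t-t_i}\{\zeta_i^0-(\zeta_i^0)'\}$. If $x_0=0$, then $H_t=x_t-J_t$, and so
\begin{equation}\label{eq:dH}
\begin{split}
H_t-H_t'={}&\sum_i\Gamma_{t_i+1:t}\{B_ix_u+y_i+(\zeta_i-\zeta_i^0)-(\zeta_i-\zeta_i^0)'\}\\
&+\sum_i(\Gamma_{t_i+1:t}-G^{t-t_i})\{\zeta_i^0-(\zeta_i^0)'\}.
\end{split}
\end{equation}

\emph{Step 2: a single term.} Let $\mathcal E_j$ be the sure event, and let $\mathcal E_i=\{Z_{(i-1)\tau}\ne Z'_{(i-1)\tau}\}$ for $i>j$. After block $j$ the two chains use the same variables $\xi_i$. Lemma~\ref{lem:coup} therefore gives
\[
\PP(\mathcal E_i\mid\mathcal G_j,\xi_j')\le q_i:=2^{j+1-i},
\]
whatever the value of $Z_u$. Each term of index $i$ in \eqref{eq:dx} and \eqref{eq:dH} has the form $KBx_u$ or $Ky$. Here $B$ and $y$ are bounded functions of $(Z_u,\xi_j',\xi_j,\dots,\xi_i)$ which vanish outside $\mathcal E_i$. The matrix $K$ is $\Gamma_{t_i+1:t}$ or $\Gamma_{t_i+1:t}-G^{t-t_i}$. Accordingly, let $k$ be $\langle\Gamma_{1:t-t_i}\rangle$ or $\langle\Gamma_{1:t-t_i}-G^{t-t_i}\rangle$. We claim that
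\begin{equation}\label{eq:one}
\mathcal N_j(KBx_u)\le q_i^{1/2}k\,[x_u]_u\sup\|B\|,\qquad
\mathcal N_j(Ky)\le q_i^{1/2}k\sup\|y\| .
\end{equation}
If $D$ vanishes outside $\mathcal E_i$, the conditional H\"older inequality gives $\mathcal N_j(D)\le q_i^{1/2-1/p}[D]$. Draw $\psi$ from a probe, independently of everything else. Condition first on $(Z_u,\xi_j',\xi_j,\dots,\xi_i)$. This fixes $B$. The matrix $K$ is then either deterministic, if $t_i=t$, or a function of a chain started from $Z_{t_i}$. By the definition of $k$, for every $x$ and every value of $Z_u$,
\[
\E[\psi(KBx)^p\mid Z_u]\le k^p\,\E[\|Bx\|^p\mid Z_u]\le k^pq_i(\sup\|B\|)^p\|x\|^p .
\]
The seminorm $\psi(KB\,\cdot)$ is a function of $Z_u$ and of variables independent of $\mathcal F_u$. So (P) yields $[KBx_u]\le q_i^{1/p}k[x_u]_u\sup\|B\|$. The same conditioning yields $[Ky]\le q_i^{1/p}k\sup\|y\|$. This proves \eqref{eq:one}.

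\emph{Step 3: summation.} By \eqref{eq:w1}, $w(t-t_i)\le e^{2\lambda\tau(i-j+1)}w(t-u)$. By \eqref{eq:small}, $2^{-1/2}(1+\beta)e^{2\lambda\tau}\le0.85$. Hence the bounds \eqref{eq:one} are summable over $i$, with universal constants. From \eqref{eq:dx} and \eqref{eq:dH} we get
\[
I_j(x_t)\lesssim w(t-u)(\beta[x_u]_u+\kappa),\qquad
I_j(H_t)\lesssim w(t-u)(\beta[x_u]_u+\beta\kappa+\eta\kappa).
\]
Since $\beta\le\eta$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:stab}}
We show by induction on $t$ that, for $c$ small enough,
\begin{equation}\label{eq:stab}
\langle\Gamma_{1:t}\rangle\le2w(t),\qquad\langle\Gamma_{1:t}-G^t\rangle\lesssim\eta w(t).
\end{equation}
The case $t=0$ is clear. Assume the first inequality for all $s<t$. Take $\varepsilon=0$ and $\|x_0\|\le1$, so that $x_s=\Gamma_{1:s}x_0$. Lemma~\ref{lem:dec} and an induction on $s$ give $[x_s]_s\le7w(s)$ for $s<t$, because $\frac54(2+\frac72)\le7$. By \eqref{eq:infx}, $I_j(x_t)\lesssim\alpha\tau\CA w(u)w(t-u)$ with $u=(j-1)\tau$. Combining \eqref{eq:es}, \eqref{eq:w2} and \eqref{eq:w3},
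\[
[x_t-\E x_t]\lesssim\alpha\tau\CA\sqrt{\frac S{\lambda\tau}}\;w(t)\lesssim\eta w(t).
\]
Together with Lemma~\ref{lem:mean}, this gives $\langle\Gamma_{1:t}-G^t\rangle\le C_1\eta w(t)$ with a universal $C_1$. Since $\|G^t\|\le w(t)$, the induction closes if $c\le C_1^{-2}$. The proposition follows from \eqref{eq:comp}. \qed

\subsection{Proof of Proposition~\ref{pr:last}}
By \eqref{eq:stab}, Lemmas~\ref{lem:mean} and~\ref{lem:inf} now apply for all $t$. Take $x_0=0$, so that $x_t=J_t+H_t$. Let $X=\max_{s\le t}[x_s]_s$, which is finite. Lemma~\ref{lem:mean}, \eqref{eq:es}, \eqref{eq:infx} and \eqref{eq:w3} give, for $s\le t$,
\[
[x_s]\lesssim\frac{\alpha\tau\CA\ei}a+\frac\eta{\CA}(\CA X+\ei)\lesssim\eta X+\frac{\eta\ei}{\CA}.
\]
Lemma~\ref{lem:dec} gives $X\le2\max_{s\le t}[x_s]+4\alpha m\ei$, and $\alpha m\le\eta^2/\CA$. Hence $X\le C_2\eta(X+\ei/\CA)$ with a universal $C_2$. We fix $c=\min\{1/16,\,C_1^{-2},\,(2C_2)^{-2}\}$ and conclude that
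\[
[x_t]_t\lesssim\eta\ei/\CA\qquad\text{for all }t .
\]
The process $J_t$ solves \eqref{eq:rec} with $\A$ replaced by $\bA$. So this bound and Lemma~\ref{lem:mean} apply to it as well, and
\begin{equation}\label{eq:JH}
[J_t]\lesssim\frac{\eta\ei}{\CA},\qquad\|\E H_t\|\le\|\E x_t\|+\|\E J_t\|\lesssim\frac{\alpha\tau\CA\ei}a .
\end{equation}
Moreover \eqref{eq:infH} becomes
\begin{equation}\label{eq:IH}
I_j(H_t)\lesssim\alpha\tau\eta\ei\,w(t-(j-1)\tau),\qquad(j-1)\tau<t .
\end{equation}
By \eqref{eq:es} and \eqref{eq:w3}, $[H_t-\E H_t]\lesssim\eta^2\ei/\CA$. The three claims follow from \eqref{eq:comp} and the definition of $\eta$. \qed

\subsection{Proof of Theorems~\ref{th:markov} and~\ref{th:gen}}
We bound the three terms of \eqref{eq:pr} in the seminorm $[\,\cdot\,]$. By \eqref{eq:stab}, the first is at most $2e^{-\alpha an/4}\|x_0\|$. By \eqref{eq:JH} and $\|\bA^{-1}\|\le1/a$, the second is at most a universal multiple of
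\[
\frac{\eta\ei}{\alpha an\,\CA}=\frac{\ei}a\sqrt{\frac{S\tau}n}\,\frac1{\sqrt{\alpha an}} .
\]
Let $F$ be the third term. By \eqref{eq:JH}, $\|\E F\|\lesssim\alpha\tau\CA\ei/a$. Under IND we have $\E F=0$, since $\varepsilon(Z_s)$ is centered and independent of $\Gamma_{s+1:t}$. Summing \eqref{eq:IH} over $t$, with $\sum_{k\ge1}w(k)\le1/\lambda$, gives $I_j(F)\lesssim\tau\eta\ei/(an)$. At most $\lceil n/\tau\rceil\le2n/\tau$ of these influences are nonzero. So \eqref{eq:es} yields
\[
[F-\E F]\lesssim\frac{\ei}a\sqrt{\frac{S\tau}n}\;\eta .
\]
This proves Theorem~\ref{th:gen}.

In Theorem~\ref{th:markov} we have $\eta^2=c\nu^{-2/3}$ and $\alpha an=c\nu^{1/3}$. Also $\sqrt{S\tau/n}=(a/\CA)\nu^{-1/2}$ and $\alpha\tau\CA\le(a/\CA)\eta^2$. The braces in $R_{n,p,\alpha}$ are therefore at most a universal multiple of $(a/\CA)\nu^{-2/3}=(\CA/a)^{1/3}(S\tau/n)^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{th:low}}\label{app:low}
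Take a unit vector $x_0$ and a functional $f$ of norm one with $f(x_0)=1$. Let $Y=\ker f$, with type~2 constant $T_Y\ge1$. The projection $x\mapsto x-f(x)x_0$ onto $Y$ has norm at most $2$. Hence $T\le1+2T_Y\le3T_Y$.

We first choose nonzero $y_i\in Y$ with $\sum_i\|y_i\|^2=1$ such that $g=\sum_i\gamma_iy_i$, with independent standard normal $\gamma_i$, satisfies
\begin{equation}\label{eq:gauss}
\E^{1/p}[\|g\|^p]\gtrsim\sqrt S .
\end{equation}
If $p\ge T^2$, a single unit vector will do. Otherwise take a family with $\E^{1/2}[\|\sum_i\omega_iy_i\|^2]\ge T/4$. Writing $\gamma_i=\omega_i|\gamma_i|$ and applying Jensen's inequality to the $|\gamma_i|$ gives \eqref{eq:gauss}. Let $\pi$ put mass $\|y_i\|^2/2$ on each of $\pm y_i/\|y_i\|$. It is symmetric and has the covariance of $g$.

Let $q=\min(1,2/\tau)$ and $\Q(z,\cdot)=(1-q)\delta_z+q\pi$, and start the chain from $\pi$. Then UGE holds, and so does IND if $\tau=1$. For $a\in(0,1]$ set
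\[
\A(z)x=ax+f(x)z,\qquad\mathbf b=0,\qquad\theta_0=x_0 .
\]
Assumptions A1 and A2 hold with $\alpha_\infty=1$, $\CA=2$, $\ts=0$ and $\varepsilon=0$. Put $\alpha=\eta^2a/(4S\tau)$, $\rho=1-\alpha a$ and $n=2\lceil1/(\alpha a)\rceil$. For small $a$ we have $\alpha\le1$ and $n\ge\tau$. Since $f(Z_k)=0$,
\[
\theta_t=\rho^tx_0-\alpha\rho^{t-1}\sum_{k\le t}Z_k .
\]
So $\bar\theta_n$ is a deterministic vector minus $\alpha\sum_kc_kZ_k$, where all $c_k\ge0$, and $c_k\ge\rho^n$ for $k\le n/2$.

Given the times at which the chain is redrawn from $\pi$, its values on the successive runs are independent and symmetric. By symmetry, dropping the deterministic vector does not increase the $L^p$ norm. Kahane's contraction principle \cite[Theorem~4.4]{LT} states that decreasing the absolute values of the coefficients in a sum of independent symmetric vectors does not increase it either. Hence
\[
\E^{1/p}[\|\bar\theta_n\|^p]\ge\alpha\rho^n\,\E^{1/p}\Big[\Big\|\sum_{k\le n/2}Z_k\Big\|^p\Big].
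\]
Let $a\to0$. Then $\rho^n\to e^{-2}$, and $\alpha\sqrt{n/2}\ge\eta/(2\sqrt{S\tau})$. By the central limit theorem for finite chains, $(n/2)^{-1/2}\sum_{k\le n/2}Z_k$ converges in law to $\sqrt{(2-q)/q}\,g$, and $(2-q)/q\ge\tau/2$. Fatou's lemma and \eqref{eq:gauss} give $\liminf_{a\to0}\E^{1/p}[\|\bar\theta_n\|^p]\gtrsim\eta$. Any sufficiently small $a$ provides the instance. \qed

\section{Technical lemmas}

We use two published results. The first is due to Ivanisvili, van Handel and Volberg \cite[Theorem~1.1]{IHV}, applied to the quotient of $\R^d$ by the kernel of $\psi$. If $\psi$ satisfies \eqref{eq:type} and $g:\{\pm1\}^N\to\R^d$, then
\begin{equation}\label{eq:enflo}
\E[\psi(g(\omega)-g(-\omega))^2]\le5T^2\sum_{j=1}^N\E[\psi(g(\omega)-g(\omega^j))^2].
\end{equation}
Here $\omega$ is uniform, $\omega^j$ is $\omega$ with its $j$-th sign reversed, and we have rounded their constant up to $5$. The second is due to Rio \cite{Rio}: real martingale differences satisfy $\|\sum_j\Delta_j\|_{L^p}^2\le(p-1)\sum_j\|\Delta_j\|_{L^p}^2$ for $p\ge2$.

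The next lemma combines these results with the martingale method of Yurinskii \cite{Yur}. It and the coupling lemma that follows are routine, and we claim no novelty for them.

\begin{lemma}\label{lem:es}
Let $F$ be a bounded $\R^d$-valued function of independent variables $\xi_1,\dots,\xi_N$. Let $F^{(j)}$ and $\mathcal G_j$ be as in Appendix~\ref{app:markov}. For $\psi\in\mathcal C$ and $p\ge2$,
\[
\E^{2/p}[\psi(F-\E F)^p]\le6(T^2+p)\sum_jd_j^2,\qquad
d_j=\big\|\E[\psi(F-F^{(j)})^2\mid\mathcal G_j]^{1/2}\big\|_{L^p}.
\]
\end{lemma}
\begin{proof}
Let $U=\psi(F-\E F)$. Let $g(\omega)$ be the value of $F$ when its $j$-th argument is $\xi_j$ if $\omega_j=1$ and $\xi_j'$ otherwise. For fixed $\omega$, the vectors $g(\omega)$ and $g(-\omega)$ are independent copies of $F$, and $(g(\omega),g(\omega^j))$ has the law of $(F,F^{(j)})$. Apply \eqref{eq:enflo} given $\xi$ and $\xi'$, and integrate. With Jensen's inequality this gives $(\E U)^2\le5T^2\sum_jd_j^2$.

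The differences of the martingale $\E[U\mid\mathcal G_j]$ are $\Delta_j=\E[U-U^{(j)}\mid\mathcal G_j]$. Since $|U-U^{(j)}|\le\psi(F-F^{(j)})$, we have $\|\Delta_j\|_{L^p}\le d_j$. Rio's inequality gives $\|U-\E U\|_{L^p}^2\le p\sum_jd_j^2$. Finally, $(\sqrt5\,T+\sqrt p)^2\le6(T^2+p)$.
\end{proof}

\begin{lemma}\label{lem:coup}
Under UGE there are a random variable $\xi$ and a measurable map $\Psi$ such that $\Psi(z,\xi)$ has the law of $(Z_1,\dots,Z_\tau)$ given $Z_0=z$. Moreover, for all $z,z'$, the last coordinates of $\Psi(z,\xi)$ and $\Psi(z',\xi)$ agree with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $k(z,y)$ be a jointly measurable density, with respect to $\pi$, of the absolutely continuous part of $\Q^\tau(z,\cdot)$. Let $\xi=(Y,U_1,U_2,U_3)$ have independent entries, with $Y\sim\pi$ and $U_i$ uniform on $[0,1]$. If $U_1\le k(z,Y)$, set $Z_\tau=Y$. Otherwise use $U_2$ to draw $Z_\tau$ from the normalization of $\Q^\tau(z,\cdot)-(1\wedge k(z,\cdot))\pi$. Use $U_3$ to draw the intermediate states from their conditional law given the endpoints. These steps can be made measurable because $\mathsf Z$ is Polish. The first case has probability $1-\|\Q^\tau(z,\cdot)-\pi\|_{\rm TV}\ge3/4$. It therefore occurs for both $z$ and $z'$ with probability at least $1/2$.
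\end{proof}

\end{document}
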